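# Setting Fair Incentives with a Sharp Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer places at most $k$ target skill levels on a line. Each agent improves to the nearest target above it, provided that this target is within the agent's capacity. The agents form $g\le k$ groups, and each group compares its total improvement with what it would get if it controlled all $k$ targets. For a common capacity, Ahmadi, Beyhaghi, Blum and Naggita showed that all groups can simultaneously receive a $1/(16g^3)$ fraction of this benchmark, and that no guarantee above $1/g$ is possible.

We determine the optimal factor, including its constant. For all sufficiently large $g$, the best factor valid for every $k\ge g$ is exactly $1/(2g-1)$. For each individual $k$, and for capacities that differ by at most a fixed ratio $\rho$, the reciprocal of the best factor is
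$$\max\{k/\lfloor k/g\rfloor,\ \rho g\}+O_\rho(\sqrt g\log g).$$
Thus the loss from sharing the targets and the loss from their interference do not compound. To first order, only the larger of the two is paid.

## 1 Introduction

Suppose a college offers a limited number of certificates to students from several communities. Every student works toward the next certificate above their current level, unless it is too far away. Each community would like the certificates placed where its own members learn the most. How much of that ideal can the college promise to all communities at once?

Ahmadi, Beyhaghi, Blum and Naggita [1] formalized this question. Agents are points on a line, each with a capacity that limits how far it can move, and they belong to $g$ groups. A set of at most $k$ targets is *simultaneously $\alpha$-approximately optimal* if every group improves by at least $\alpha$ times its own $k$-target optimum. The main theorem of [1] gives $\alpha=1/(16g^3)$ when $k\ge g$ and all capacities are equal.

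Two obstacles limit $\alpha$. The first is scarcity. If the groups are far apart, some group receives at most $\lfloor k/g\rfloor$ of the $k$ targets. The second is interference. A target placed for one group may lie just above the agents of another, who then stop there and improve very little. Dividing the targets first and repairing the interference afterwards pays for both obstacles. A sharp bound must exploit the fact that groups which interfere can also share targets.

**Main Results.** Let $\rho$ bound the ratio between any two capacities, so that $\rho=1$ is the common capacity model.

1. For $\rho<2$ and all sufficiently large $g$, the factor $1/(16g^3)$ can be replaced by $1/(2g-1)$, and by nothing larger (Corollary 1).
2. For every fixed $\rho$, we find the leading constant of the optimal factor for every $k\ge g$ (Theorem 1). As $g\to\infty$, the factor is $(1-o(1))\lfloor k/g\rfloor/k$ for a common capacity, and $(1+o(1))/(\rho g)$ for $\rho\ge2$.
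3. For a common capacity and large $g$, the factor is exactly $\lfloor k/g\rfloor/k$ when $k$ is a little below a fixed multiple of $g$ (Theorem 2). This equality fails when $g$ divides $k$ (Example 3).

The hidden constants are large, and we do not claim a numerical improvement on [1] for small $g$.

**Related work.** The closest work is [1]. Besides the guarantee above, it shows that $\alpha\le1/g$, and that no guarantee depending only on $g$ exists for unrestricted capacities. It leaves the gap between $g^{-3}$ and $g^{-1}$ open. Naggita's 2026 thesis [8, Section 3.7.3] still lists tightening the gap as an open problem, and we know of no published improvement. From [1] we use the single-group algorithm, and the ideas of thinning a solution to distant targets and of sliding a target to the left. Blum, Naggita, Walter and Wang [3] study the same fairness notion for revealing role models. Their objective is monotone, and they treat the number of groups as a constant.

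The quantities $\lfloor k/g\rfloor/k$ and $1/(2g-1)$ are familiar from indivisible public goods. With additive utilities, they are what the round-robin share of Conitzer, Freeman and Shah [4] guarantees; see Garg, Kulkarni and Murhekar [5, Lemma 10]. In that setting one party's choice never harms another. Our results show that essentially the same guarantees survive interference.

We also use three standard techniques: shifted grids [6], splitting a bipartite graph along a set that violates Hall's condition (see [2] for uses in fair division), and rounding a vertex of a polytope with few constraints [7].

**Organization of the Paper.** Section 2 sets up the model. Section 3 states the results and proves the asymptotic formula. Section 4 proves the exact results, and Section 5 lists open problems. Two proofs appear in the appendices.

## 2 Model and Preliminaries

Agent $i$ has a position $p_i\in\mathbb R$ and, after scaling, a capacity $\Delta_i\in[1,\rho]$. It *reaches* a point $t$ if $p_i<t\le p_i+\Delta_i$. Given a finite target set $\mathcal T$, it improves by $t-p_i$, where $t$ is the smallest target it reaches. If it reaches none, it improves by $0$.

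The agents are partitioned into $g$ nonempty groups. We write $\mathrm{SW}_\ell(\mathcal T)$ for the total improvement of group $\ell$, and $\mathrm{OPT}^k_\ell$ for its maximum over $|\mathcal T|\le k$.

**Definition 1.** Let $\alpha_\rho(g,k)$ be the supremum of those $\alpha$ for which every instance has a set $\mathcal T$ with $|\mathcal T|\le k$ and $\mathrm{SW}_\ell(\mathcal T)\ge\alpha\,\mathrm{OPT}_\ell^k$ for all $\ell$.

We allow real targets. If the unscaled positions and capacities are integers, as in [1], rounding all targets up decreases no agent's improvement. Our guarantees therefore hold with integer targets too.

We use the following Chernoff bounds. If $Y$ is a sum of independent random variables with values in $[0,B]$, then
$$\Pr[Y\le \mathbb EY/2]\le e^{-\mathbb EY/(8B)},\qquad \Pr[Y\ge y]\le2^{-y/B}\quad\text{for }y\ge6\,\mathbb EY.\tag{1}$$

### 2.1 Basic Properties of Optimal Target Sets

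We record a solution for one group by the sets of agents that move to each target.

**Definition 2 (Profile).** A *profile* of group $\ell$ consists of a weight $w_\ell>0$ and at most $k$ disjoint sets of its agents, called *pieces*. Each piece $P$ has an *anchor* $\tau_P$ that all its agents reach. The *value* of $i\in P$ is $v_i=w_\ell(\tau_P-p_i)$. Agents in no piece are disregarded.

We write $v(X)$ for the total value of a set $X$ of agents. For $E\subseteq\mathbb R$, let $v_\ell(E)$ be the value of the agents of group $\ell$ located in $E$, and put $R_\ell=v_\ell(\mathbb R)$. The *utility* $u_\ell(\mathcal T)$ is $w_\ell$ times the total improvement of the agents in the profile. Since $v_i\le\rho w_\ell$,
$$\text{an agent $i$ that improves by $x$ contributes at least $v_ix/\rho$ to the utility.}\tag{2}$$
The *surplus* at level $x$ is
$$\operatorname{sur}_\ell(x)=\sum_P\max\{v(P)-x,0\}\ \ge\ R_\ell-kx.\tag{3}$$
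Deleting agents from a profile leaves a profile, and lowers each surplus by at most the deleted value. Deletion is only bookkeeping: it means that we stop counting those agents.

An optimal solution for group $\ell$ can be computed in polynomial time [1, Theorem 1]. It gives an *optimal profile*, with $R_\ell=w_\ell\mathrm{OPT}^k_\ell$. For this profile, $u_\ell\ge1$ implies $\mathrm{SW}_\ell\ge\mathrm{OPT}^k_\ell/R_\ell$.

As in [1, Observation 2], we may assume that an interval of length $1$ contains at most two anchors of an optimal profile. Indeed, if three consecutive targets lie in such an interval, removing the middle one sends its agents to the third.

The next lemma provides room to perturb a target.

**Lemma 1.** Let $P$ be a nonempty piece and $0<\eta\le1/4$. There is an interval $J\subseteq[\tau_P-\rho,\tau_P+1]$ of length $\eta$ such that each $t\in J$, used as the only target, obtains utility at least $(1-10\rho\eta)v(P)$ from $P$.

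*Proof.* See Appendix A. ∎

## 3 Simultaneous Approximate Optimality

**Theorem 1.** For every $\rho\ge1$ there is a constant $C_\rho$ such that, for all $k\ge g\ge2$ and $q=\lfloor k/g\rfloor$,
$$\max\Big\{\frac kq,\ \rho(g-1)\Big\}\ \le\ \frac1{\alpha_\rho(g,k)}\ \le\ \max\Big\{\frac kq,\ \rho g\Big\}+C_\rho\sqrt g\ln g .$$

**Theorem 2.** Fix an integer $q\ge1$ and $1\le\rho<1+1/q$. There is $\varepsilon\in(0,1)$ such that, for all sufficiently large $g$ and all $k$ with $(q+1-\varepsilon)g\le k<(q+1)g$, we have $\alpha_\rho(g,k)=q/k$.

**Corollary 1.** Fix $1\le\rho<2$ and let $g$ be sufficiently large. For every $k\ge g$, every instance has a set of at most $k$ targets with $\mathrm{SW}_\ell\ge\mathrm{OPT}^k_\ell/(2g-1)$ for all $\ell$. For $k=2g-1$, no larger factor is possible.

The first two examples prove the left inequality of Theorem 1.

**Example 1 (Scarcity).** Each group has $k$ agents of capacity $1$, and any two agents are more than $1$ apart. Each optimum is $k$. A target helps at most one agent, so some group improves by at most $q$. Hence $\alpha_\rho(g,k)\le q/k$.

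**Example 2 (Interference).** This combines Examples 1 and 4 of [1]. Each group is a single agent. One agent is at $0$ and has capacity $1$. The others are at $j/(g-1)$, for $0\le j\le g-2$, and have capacity $\rho$. If the first agent improves, there is a target in $(0,1]$. Some agent of capacity $\rho$ then improves by at most $1/(g-1)$. Hence $\alpha_\rho(g,k)\le1/(\rho(g-1))$.

The third example shows that the error term in Theorem 1 cannot be removed altogether.

**Example 3.** All capacities are $1$. Group $\ell$ has $2g$ agents at $a_\ell=(\ell-1)/g$ and one at $a_\ell+1/(2g)$. Its optimum is at least $2g+1-1/(2g)$. If no target lies in $(0,1]$, group $1$ improves by at most $1$. Otherwise some target $t$ lies in some $(a_\ell,a_\ell+1/g]$. That group improves by at most $2$ if $t\le a_\ell+1/(2g)$, and by at most $2+1/(2g)$ otherwise. So for every $k\ge g\ge2$,
$$\alpha_1(g,k)\le\frac{4g+1}{4g^2+2g-1}<\frac1g.$$

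We scale the weights so that the goal is utility $1$ for every group. The construction has three steps.

1. **Find the crowded cells.** Locate the places where many groups each have a large value.
2. **Choose the phase of a grid.** Put a unit grid on these places. Shift it so that it serves most of these groups and leaves every unserved group enough value elsewhere.
3. **Serve the remaining groups.** Give the targets saved in Step 2 to the few groups that the grid harmed. Then serve each remaining group with shared targets or with targets of its own.

**Parameters.** We fix a constant $A$, sufficiently large in terms of $\rho$. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides constants that depend on $\rho$ but never on $A$. We assume $g\ge g_0$, where $g_0$ is sufficiently large in terms of $\rho$ and $A$, and set
$$K=A\sqrt g,\qquad M=AK\ln g,\qquad D=24M.$$
In particular $D\le g$. Until the proof of Theorem 1, $g$ is only an upper bound on the number of groups.

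### 3.1 Step 1: Find the crowded cells

The *cells* are the intervals $C_j=[j/4,(j+1)/4)$ for $j\in\mathbb Z$. Group $\ell$ is *heavy* in a cell $C$ if $v_\ell(C)\ge K$.

Initially all groups are unassigned. While some cell has at least $\sqrt g$ unassigned heavy groups, select that cell and *assign* those groups to it. Let $U_0$ be the set of integers $z$ such that $[z,z+1)$ contains a selected cell.

**Observation 1.** At least $\sqrt g\,|U_0|$ groups are assigned. In every cell, fewer than $\sqrt g$ unassigned groups are heavy.

### 3.2 Step 2: Choose the phase of a grid

For a finite set $U\subset\mathbb Z$ and a *phase* $\theta\ge0$, define the grid and its zone by
$$\Gamma_\theta=\bigcup_{z\in U}\{z+\theta-1,\ z+\theta,\ z+\theta+1\},\qquad Z_\theta=\bigcup_{z\in U}\big[z+\theta-\tfrac32,\ z+\theta+1\big).$$
A target set *extends the grid* if it contains $\Gamma_\theta$ and has no other target in $Z_\theta$. Let $d_\theta(p)\in(0,1]$ be the distance from $p$ to the next point of $\theta+\mathbb Z$ strictly above it. The definitions give three facts.

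- **(Z1)** If $z\in U$ and $\theta\in[0,1]$, then $[z,z+1)\subseteq Z_\theta$.
- **(Z2)** If $t\in\Gamma_\theta$, then $[t-\frac12,t)\subseteq Z_\theta$.
- **(Z3)** Under any set that extends the grid, an agent at $p\in Z_\theta$ improves by exactly $d_\theta(p)$.

Put $L_\ell(\theta)=v_\ell(Z_\theta)$ and $f_\ell(\theta)=\frac1\rho\sum_i v_i\,d_\theta(p_i)$, where the sum is over the agents of group $\ell$ in $Z_\theta$. By (2) and (Z3), these agents contribute utility at least $f_\ell(\theta)$ under any extension of the grid. The group is *served* at $\theta$ if $f_\ell(\theta)\ge1$.

**Lemma 2.**

(a) Suppose group $\ell$ is unserved at $\theta$ and $L_\ell(\theta)>4\rho$. Then it is served at $\theta+x$ whenever $\rho/(L_\ell(\theta)-4\rho)\le x\le1/4$.

(b) For $0<x<1$,
$$\max\{f_\ell(\theta),f_\ell(\theta+x)\}\ge x(1-x)\,v_\ell(Z_\theta\cap Z_{\theta+x})/\rho.$$

*Proof.* (a) The agents in $Z_\theta$ with $d_\theta>1/4$ have total value below $4\rho$, because $f_\ell(\theta)<1$. Each other agent in $Z_\theta$ lies below a point of $\Gamma_{\theta+x}$, at distance $d_\theta+x\in(x,1/2]$. By (Z2) it lies in $Z_{\theta+x}$. Thus $f_\ell(\theta+x)\ge x(L_\ell(\theta)-4\rho)/\rho\ge1$.

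(b) For every $p$, either $d_\theta(p)>1-x$, or $d_{\theta+x}(p)=d_\theta(p)+x>x$. In both cases
$$x\,d_\theta(p)+(1-x)\,d_{\theta+x}(p)\ge x(1-x).$$
Multiply by $v_i/\rho$ and sum over the agents in both zones. ∎

We distinguish two kinds of unserved groups at a phase $\theta\in[0,1]$. An unserved group is *exposed* if it is assigned or has $L_\ell(\theta)\ge D/2$. It is *ruined* if $L_\ell(\theta)\ge R_\ell-D/3$. The phase is *good* if the following hold.

- **(G1)** No group is ruined.
- **(G2)** Fewer than $24\rho g/K$ groups are exposed.
- **(G3)** Fewer than $48$ unserved groups have $L_\ell(\theta)\ge\rho g/2$.

Theorem 1 needs one good phase. Theorem 2 needs two that are far apart.

**Lemma 3.** Let $U\supseteq U_0$ and $\rho g+D\le R\le3\rho g$, and suppose $R_\ell\ge R$ for all $\ell$. Put $\lambda=\rho g/(R-D/2)$. If $\sigma\ge0$ and $\lambda+\sigma\le1-4\rho/K$, then there are good phases $\theta_1,\theta_2\in[0,1]$ with
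$$\sigma\le\theta_2-\theta_1\le\lambda+\sigma.$$
The choice $\sigma=0$ is always allowed.

*Proof.* We have $1/3\le\lambda\le1-D/(4\rho g)$. Since $DK\ge16\rho^2g$, the choice $\sigma=0$ is allowed.

Start at $\theta=0$. While the phase is not good, pick a violated condition, increase $\theta$, and charge the increase to groups as follows.

- For (G1), increase by $\lambda/g$ and charge one ruined group.
- For (G2), increase by $2\rho/K$ and charge the exposed groups equally.
- For (G3), increase by $4/g$ and charge equally the groups counted in (G3).

Call the first good phase reached $\theta_1$. Then add $\sigma$ without charge, and continue until the phase is good again. Call that phase $\theta_2$.

We claim that, as long as all charges are made at phases in $[0,\lambda+\sigma]$, each group pays at most $\lambda/g$ in total.

A charged group is exposed. In the three cases it has, respectively, $L_\ell\ge R-D/3$, $L_\ell\ge K$ and $L_\ell\ge\rho g/2$; for assigned groups the second bound uses (Z1). In each case the increase lies between $\rho/(L_\ell-4\rho)$ and $1/4$. By Lemma 2(a), a group charged at $\theta$ is not charged again at any phase up to $\theta+1/4$. So each group is charged at most four times. A charge for (G2) or (G3) is at most $1/(12g)$. A group with only such charges therefore pays at most $1/(3g)\le\lambda/g$.

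Now suppose that a group is charged for (G1) at $\theta$, and is also charged at another phase $\theta'$, earlier or later. We check that $v_\ell(Z_\theta\cap Z_{\theta'})\ge K$. For an assigned group this follows from (Z1). An unassigned group has value at least $D/2$ in $Z_{\theta'}$ and at most $D/3$ outside $Z_\theta$, and $D/6\ge K$.

The distance $x=|\theta-\theta'|$ lies in $(1/4,\,1-4\rho/K]$, so $x(1-x)\ge\rho/K$. By Lemma 2(b), the group is served at one of the two phases, a contradiction. Hence a group charged for (G1) pays exactly $\lambda/g$, which proves the claim.

The current phase is at most the total charge plus $\sigma$. By the claim and induction on the steps, it never exceeds $\lambda+\sigma$. The process ends after at most $4g$ charged steps. ∎

**Lemma 4.** Under the hypotheses of Lemma 3, fix a good phase $\theta$. Remove the served groups, and delete all agents in $Z_\theta$ from the other profiles. Then:

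(i) at most $2\sqrt g$ of the remaining groups are heavy in any one cell;

(ii) each remaining group that is not exposed has lost value less than $D/2$;

(iii) the exposed groups have positive integers $b'_\ell$ with $\operatorname{sur}_\ell(1/b'_\ell)\ge D/6$ and $\sum b'_\ell=O\big((1+k/g)\sqrt g/A\big)$.

*Proof.* Every remaining assigned group is exposed. By (G2), fewer than $24\rho\sqrt g/A\le\sqrt g$ groups are exposed. With Observation 1 this gives (i). Part (ii) holds by definition.

For (iii), an exposed group retains value $V_\ell>D/3$, by (G1). Put $b'_\ell=\lceil2k/V_\ell\rceil$. By (3), its surplus at level $1/b'_\ell$ is at least $V_\ell/2\ge D/6$. By (G3), all but fewer than $48$ exposed groups have $V_\ell\ge g/2$, and hence $b'_\ell\le1+4k/g$. The exceptions have $b'_\ell\le1+6k/D$. Summing, and using $g/D\le\sqrt g/A$ and $g\ge A^2$, gives the bound. ∎

### 3.3 Step 3: Serve the remaining groups

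Once no cell is crowded, each group can be served within a prescribed number of targets, provided it has a small surplus.

**Lemma 5.** Fix a finite set $U\subset\mathbb Z$ and a phase $\theta$. Consider at most $g$ profiles with $R_\ell\le3\rho g$ and no agents in $Z_\theta$, such that at most $2\sqrt g$ groups are heavy in any one cell. Let $b_\ell\ge1$ be integer *budgets* and $r_\ell\in(0,1]$ be *demands*, with
$$\operatorname{sur}_\ell(r_\ell/b_\ell)\ge D/6 .$$
Then some set $\mathcal T$ extends the grid, has $|\mathcal T|\le O(|U|)+\sum_\ell b_\ell$, and gives $u_\ell(\mathcal T)\ge r_\ell$ for all $\ell$.

*Proof.* See Appendix B. ∎

The idea is as follows. A group that is heavy somewhere needs only one target, because a tiny improvement per agent is enough for it. Every other group is spread over many cells, and we try to match it to $b_\ell$ isolated pieces of its own. If Hall's condition fails for some set of groups, then those groups occupy few locations. One random target at each such location serves all of them within their combined budget.

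### 3.4 Putting everything together

**Theorem 3.** Let $g\ge g_0$. Consider at most $g$ profiles with $\rho g+D\le R_\ell\le3\rho g$, and integers $b_\ell\ge\max\{1,k/(2g)\}$ with $\operatorname{sur}_\ell(1/b_\ell)\ge D$. Then some set of at most $\sum_\ell b_\ell$ targets gives $u_\ell\ge1$ for all $\ell$.

*Proof.* Take $U=U_0$, and take a good phase from Lemma 3 with $R=\rho g+D$. Apply Lemma 4, and then Lemma 5 with all demands equal to $1$. Exposed groups receive the budgets $b'_\ell$. The other unserved groups keep $b_\ell$, and their surplus at level $1/b_\ell$ is still at least $D/2$. The resulting set extends the grid, so every group, served or not, has utility at least $1$.

It remains to count the targets. If $U_0$ is empty, then no group is exposed and we use at most $\sum b_\ell$ targets. Otherwise put $b=\max\{1,k/(2g)\}$. By Observation 1 and (G2), at least
$$\sqrt g\,|U_0|-24\rho\sqrt g/A\ \ge\ \sqrt g\,|U_0|/2$$
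groups are served. Their unused budgets total at least $b\sqrt g\,|U_0|/2$. The additional cost is $O(|U_0|)+O(b\sqrt g/A)$, which is smaller because $A$ and $g_0$ are large. ∎

*Proof of Theorem 1.* Examples 1 and 2 give the left inequality.

For $g\ge g_0$, take optimal profiles weighted so that $R_\ell=\max\{k/q,\rho g\}+D$. Since $k/q<2g$, we have $R_\ell\le3\rho g$ and $q\ge k/(2g)$. By (3), $\operatorname{sur}_\ell(1/q)\ge D$. Theorem 3 with $b_\ell=q$ gives at most $qg\le k$ targets with $\mathrm{SW}_\ell\ge\mathrm{OPT}^k_\ell/R_\ell$ for all $\ell$. Finally, $D=24A^2\sqrt g\ln g$, and $A$ depends only on $\rho$.

For $g<g_0$, run the same argument with $g_0$ as the bound on the number of groups, keeping $b_\ell=\lfloor k/g\rfloor$. It bounds $1/\alpha_\rho(g,k)$ by a constant, which we absorb into $C_\rho$. ∎

**Remark (running time).** For fixed $\rho$, the construction takes expected polynomial time when arithmetic and uniform sampling have unit cost. The sweep in Lemma 3 has $O(g)$ steps. The proof of Lemma 5 needs only cells near agents or near the grid. It uses maximum flow and four random choices, each of which can be checked and succeeds with probability at least $1-1/g$.

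## 4 The Exact Approximation Factor

To achieve exactly $q/k$, we must handle groups that have no surplus at level $1/q$. We start with $q+1$ targets per group and then save enough of them.

*Proof of Theorem 2.* Example 1 gives $\alpha_\rho(g,k)\le q/k$. In this proof, hidden constants may also depend on $q$. Put
$$\gamma=\tfrac13\min\{1+1/q-\rho,\ 1/(q+1)\}.$$
Choose a small constant $\beta\in(0,1)$, then a small $\varepsilon\le\beta\gamma/4$, and then take $g$ large. In particular $D\le\gamma g/2$. Write $k=(q+1)g-s$, so that $1\le s\le\varepsilon g$.

Take optimal profiles of total value $R=k/q$. We must give every group utility $1$. We have
$$(\rho+2\gamma)g\le R\le2g,\qquad \operatorname{sur}_\ell\Big(\frac1{q+1}\Big)\ge\frac{k}{q(q+1)}\ge3\gamma g.\tag{4}$$
So every group meets the hypotheses of Theorem 3 with $b_\ell=q+1$, even after it loses value $\gamma g$.

Call a group *flat* if $\operatorname{sur}_\ell(1/q)<D$. If at least $s$ groups are not flat, give $s$ of them budget $q$, give all others budget $q+1$, and apply Theorem 3. We may therefore assume that fewer than $s$ groups are not flat.

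Any $j$ pieces of a flat group have total value at most $j/q+D$. Call its $q$ most valuable pieces its *top pieces*. Their total value is at least $qR/k=1$. Each of them has value at least $(R-1-D)/k\ge1/(2q)$, because the best $q-1$ pieces have total value at most $1+D$.

Let $\mathcal T_\ell$ be the set of anchors of the top pieces. Then $u_\ell(\mathcal T_\ell)\ge1$. Let $E_\ell$ be the set of points within distance $2\rho$ of $\mathcal T_\ell$. Choose a maximal family $\mathcal F$ of flat groups whose sets $E_\ell$ are pairwise disjoint, and put $m=|\mathcal F|$.

**Case 1: $m\ge\beta g$.** We serve $s$ flat groups with their top pieces. Consider the polytope of vectors $x\in[0,1]^{\mathcal F}$ satisfying
$$\sum_{a\in\mathcal F}x_a=2s,\qquad \sum_{a\in\mathcal F}x_a\,v_\ell(E_a)\le\frac{2sR}{m}\quad\text{for every non-flat }\ell.$$
It contains the constant vector with entries $2s/m\le1$. It has at most $s$ constraints besides the bounds on the coordinates. A vertex thus has at most $s$ fractional coordinates, and so at least $s$ coordinates equal to $1$. Let $\mathcal F'$ consist of $s$ of the corresponding groups, and put $E=\bigcup_{a\in\mathcal F'}E_a$.

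A non-flat group has value at most $2sR/m\le4\varepsilon g/\beta\le\gamma g$ in $E$. The set $E$ is a union of $qs$ intervals of length $4\rho$. By the spacing of anchors, it meets $O(s)$ pieces of any one group. A flat group therefore has value at most $O(s)+D\le\gamma g$ in $E$, since $\varepsilon$ is small.

Remove the groups in $\mathcal F'$, and delete all agents in $E$ from the other profiles. By (4) and Theorem 3, at most $(q+1)(g-s)$ targets give these other groups utility $1$. Discard any target that no remaining agent reaches, and add $\mathcal T_a$ for each $a\in\mathcal F'$.

The remaining agents are more than $2\rho$ from the added targets, so they are unaffected. The retained targets are more than $\rho$ from the added ones, and different sets $\mathcal T_a$ are more than $4\rho$ apart. Hence the top pieces of each $a\in\mathcal F'$ move to their anchors. All groups have utility at least $1$, and we have used at most $(q+1)(g-s)+qs=k$ targets.

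**Case 2: $m<\beta g$.** Here a small grid lowers the demands of many groups. By maximality, every flat group has a top piece whose agents all lie within $5\rho$ of $\bigcup_{a\in\mathcal F}\mathcal T_a$. Enlarge $U_0$ to a set $U$ such that $\bigcup_{z\in U}[z,z+1)$ contains all these pieces. Since $|U_0|\le\sqrt g$, we can take $|U|\le\sqrt g+O(\beta g)$.

Apply Lemma 3 with $\sigma=\gamma/(2(\rho+\gamma))$. This is allowed for large $g$, because $\lambda\le\rho/(\rho+\gamma)=1-2\sigma$. We get two good phases whose difference lies in $[\sigma,1-\sigma]$. By (Z1) and Lemma 2(b), every flat group satisfies
$$f_\ell\ge c:=\sigma^2/(2q\rho)$$
at one of them. So at one of the two phases, at least $(g-s)/2\ge g/3$ groups have $f_\ell\ge c$.

Fix that phase and apply Lemma 4. Then apply Lemma 5 to the unserved groups with the following budgets and demands.

- An exposed group has budget $b'_\ell$ and demand $1$. These budgets total $O(\sqrt g)$.
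- A non-exposed group with $f_\ell\ge c$ has budget $q$ and demand $1-c$. By (3), its surplus at level $(1-c)/q$ is at least $cR-D/2\ge D/6$.
- Every other group has budget $q+1$ and demand $1$. Its surplus is sufficient by (4) and Lemma 4(ii).

Adding the utility obtained inside the zone, every group has utility at least $1$. The number of targets is at most
$$(q+1)g-g/3+O(\beta g+\sqrt g)\ \le\ (q+1)g-g/6\ \le\ k,$$
since $\beta$ is small and $g$ is large. ∎

*Proof of Corollary 1.* Take $\varepsilon$ from Theorem 2 with $q=1$. For $(2-\varepsilon)g\le k\le2g-1$, the proof above attains the factor $1/k\ge1/(2g-1)$. For every other $k\ge g$, we have
$$k/\lfloor k/g\rfloor\le\max\{2-\varepsilon,\,3/2\}\,g.$$
Since $\rho<2$, Theorem 1 then gives $1/\alpha_\rho(g,k)<2g-1$ for large $g$. Example 1 gives tightness at $k=2g-1$. ∎

## 5 Open Problems

**Few groups.** Our proof of Corollary 1 needs $g$ to be large. Does the factor $1/(2g-1)$ hold in the common capacity model for every $g$?

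**The second-order term.** When $g$ divides $k$, Example 3 and Theorem 1 place $1/\alpha_1(g,k)-g$ between $(g-1)/(4g+1)$ and $O(\sqrt g\log g)$. Is this difference bounded?

## References

[1] S. Ahmadi, H. Beyhaghi, A. Blum and K. Naggita. Setting fair incentives to maximize improvement. *FORC 2023*, LIPIcs 256. Statement numbers refer to arXiv:2203.00134.

[2] E. Aigner-Horev and E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. arXiv:1901.09527.

[3] A. Blum, K. Naggita, M. R. Walter and J. Wang. Revealing positive and negative role models to help people make good decisions. arXiv:2603.02495, 2026.

[4] V. Conitzer, R. Freeman and N. Shah. Fair public decision making. *EC 2017*. arXiv:1611.04034.

[5] J. Garg, P. Kulkarni and A. Murhekar. On fair and efficient allocations of indivisible public goods. arXiv:2107.09871, 2021.

[6] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32, 1985.

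[7] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.

[8] K. Naggita. *Shaping Human-AI Interactions to Provide Improvement Pathways and Balance Competing Objectives.* PhD thesis, Toyota Technological Institute at Chicago, 2026. arXiv:2608.05710.

## A Missing Proof of Section 2

*Proof of Lemma 1.* Let $W=w_\ell|P|$, where $\ell$ is the group of $P$.

If $W\le10\rho\,v(P)$, take $J=[\tau_P-\eta,\tau_P]$. Moving the target from $\tau_P$ to $t\in J$ costs each agent at most $\eta$. This includes agents that the target passes, since they improved by at most $\eta$. The loss in utility is at most $\eta W\le10\rho\eta\,v(P)$.

Otherwise, cover $[\tau_P-\rho,\tau_P)$ by $\lceil4\rho\rceil\le5\rho$ intervals $[a,a+1/4)$ with $\tau_P-\rho\le a<\tau_P$. One of them holds agents of $P$ of total weight at least $W/(5\rho)\ge2v(P)$. These agents reach every $t\in[a+3/4,a+1]$ and improve by at least $1/2$, which gives utility at least $v(P)$. Take $J$ inside $[a+3/4,a+1]$. ∎

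## B Missing Proof of Section 3

*Proof of Lemma 5.* Write $Z=Z_\theta$ and $\Gamma=\Gamma_\theta$, and put
$$\delta=2\rho/K,\qquad\eta=1/\sqrt g,\qquad\text{so that}\qquad\delta/\eta=2\rho/A .$$
A target set *covers* an agent if the agent reaches one of its targets. A point $t$ *pinches* an agent at $p$ if $0<t-p<\delta$. A covered agent that no target pinches improves by at least $\delta$. By (2),
$$\text{covered, unpinched agents of total value $K/2$ give their group utility at least }1.\tag{5}$$
By (Z2), $\Gamma$ pinches no agent outside $Z$.

Call a group *heavy* if it is heavy in some cell, and *light* otherwise. A single point pinches value at most $2K$ of a light group. Some groups will be given a *reserve*, which is a set of their agents to which we eventually apply (5).

**Stage 1: a net of possible targets.** Each heavy group chooses a *home* cell in which it is heavy. Its reserve $X_\ell$ consists of its agents in that cell.

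A point is *bad for* $\ell$ if it pinches more than one sixth of the value of $X_\ell$. The value pinched by $t$ integrates over $t$ to $\delta\,v(X_\ell)$. So the points bad for $\ell$ have measure at most $6\delta$, and they lie in the home cell or the next cell. Call a point *bad* if it is bad for some heavy group. The bad points in any one cell have measure at most
$$4\sqrt g\cdot6\delta=48\rho/A\le1/8.$$

Independently for each $j$, choose a *net point* $y_j$ uniformly among the non-bad points of $C_j$. Its density is at most $8$. For a light group, sum over $j$ the value pinched by $y_j$. The terms are independent and at most $2K$, and the expected sum is at most $8\delta\cdot3\rho g\le M/6$. By (1), the sum is at least $M$ with probability at most $2^{-M/(2K)}\le g^{-2}$.

Fix a net for which the sum is below $M$ for every light group. Delete from the light groups all agents pinched by a net point.

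The net has the following property:
$$\text{an agent in $C_j$ reaches $y_{j+1}$, and if $y_{j+1}\in Z$ then $\Gamma$ covers the agent.}\tag{6}$$
Indeed, its position $p$ satisfies $0<y_{j+1}-p<1/2$. Suppose $y_{j+1}\in[z+\theta-\frac32,z+\theta+1)$ with $z\in U$. Since $p\notin Z$, we have $p<z+\theta-\frac32<p+\frac12$. So the agent reaches $z+\theta-1\in\Gamma$.

**Stage 2: targets for the heavy groups.** Let $m_0=O(1)$ bound the number of net points within distance $\rho+2$ of a cell. A cell is *busy* if it is home to at least $m_0$ groups. Let $\mathcal T_1$ consist of $\Gamma$ and those of the following net points that lie outside $Z$:

- the net points within distance $\rho+1$ of $Z$;
- the net points within distance $\rho+2$ of a busy cell;
- the point $y_{j+1}$, for each home cell $C_j$ that is not busy.

Then
$$|\mathcal T_1|\le O(|U|)+\#\{\text{heavy groups}\}.\tag{7}$$
By (6), $\mathcal T_1$ covers the reserves of all heavy groups. It also covers all agents within $\rho$ of $Z$ or within $\rho+1$ of a busy cell. Consequently:

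**(∗)** If an agent is not covered by $\mathcal T_1$, then every point it reaches is outside $Z$ and at distance more than $1$ from every busy cell.

If $\mathcal T_1$ covers value at least $M$ of a light group, let the covered agents be its reserve. Call the other light groups *open*, and delete their covered agents.

An open group has lost value less than $2M$. So its surplus at level $r_\ell/b_\ell$ is at least $D/6-2M=2M$. Call one of its current pieces *useful* if
$$(1-10\rho\eta)\,v(P)\ge r_\ell/b_\ell .$$
The other pieces contribute at most $10\rho\eta\cdot3\rho g\le M$ to this surplus. Hence the useful pieces of each open group have total value at least $M$.

**Stage 3: distant sites.** *File* each useful piece under the cell that contains its anchor. Its agents lie within $\rho$ of that cell. Since open groups are light, the value that one group files under one cell is $O(K)$.

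Let $h=\lceil16\rho\rceil$, and mark each cell independently with probability $1/2$. A cell is a *site* if it is marked and no other cell with index within $h$ of its own is marked. Any two sites are at distance at least $4\rho$. Each cell is a site with probability $2^{-(2h+1)}=\Omega(1)$. These events are independent for cells whose indices are congruent modulo $2h+1$.

Each open group files value at least $M/(2h+1)$ in one residue class. By (1), it files value $\Omega(M)$ under sites, except with probability
$$e^{-\Omega(M/K)}=e^{-\Omega(A\ln g)}\le g^{-2}.$$
Fix a marking that succeeds for all open groups.

**Stage 4: matching or sharing.** Join each open group to the sites under which it has a useful piece. For a set $S$ of open groups, let $N(S)$ be its set of neighbors and let $b(S)=\sum_{\ell\in S}b_\ell$. Choose $S$, possibly empty, to maximize $b(S)-|N(S)|$. Comparison with the empty set gives
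$$|N(S)|\le b(S).\tag{8}$$
For any set $S'$ of open groups disjoint from $S$, comparison with $S\cup S'$ gives $|N(S')\setminus N(S)|\ge b(S')$. By Hall's theorem, each open group $\ell\notin S$ can be *matched* to $b_\ell$ neighboring sites outside $N(S)$, with no site used twice.

For each site in $N(S)$, list the $O(1)$ cells that contain an agent of a useful piece filed there. Independently for each site, draw a cell $C_j$ uniformly from its list and add the target $y_{j+1}$. By (6) and (∗), this target covers the agents in $C_j$ and lies outside $Z$. It also lies within $\rho$ of the site.

For $\ell\in S$, consider the agents of its useful pieces filed under sites. Let its reserve consist of those that lie in the cell drawn for their own site. The value of this reserve is a sum of independent terms of size $O(K)$, with mean $\Omega(M)$. By (1), it is $\Omega(M)$ except with probability at most $g^{-2}$. Fix a draw that succeeds for all $\ell\in S$.

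Every group that is not matched now has a covered reserve. The reserve of a light group has value $\Omega(M)$, and in particular at least $K$.

**Stage 5: private targets.** For each site matched to a group $\ell$, choose a useful piece $P$ of $\ell$ filed there, and take the interval $J$ from Lemma 1. Each $t\in J$ on its own obtains utility at least $r_\ell/b_\ell>0$ from $P$, so some agent of $P$ reaches $t$. By (∗), $J$ avoids $Z$ and is at distance at least $1$ from every busy cell.

The groups with bad points in $J$ have their homes in at most three cells, all within $1/4$ of $J$. None of these cells is busy. So the bad part of $J$ has measure at most $18m_0\delta\le\eta/2$, since $A$ is large. Independently for each matched site, add a *private target* drawn uniformly from the non-bad part of $J$. It has density at most $2/\eta$ and lies within $\rho$ of the site. In particular, intervals $J$ at different sites are at least $2\rho$ apart.

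Let $\mathcal T$ consist of $\mathcal T_1$ and the targets added in Stages 4 and 5. It extends the grid. By (7), (8) and the matching, $|\mathcal T|\le O(|U|)+\sum_\ell b_\ell$. We now check the utilities.

*Matched groups.* The agents of a chosen piece reach no target of $\mathcal T_1$, because covered agents were deleted. They are at least $2\rho$ from the targets added at other sites. So they behave as if their private target were the only one. The $b_\ell$ chosen pieces together give utility at least $r_\ell$.

*Heavy groups.* A reserve in $C_j$ can be pinched only by $y_j$, by $y_{j+1}$, and by at most one private target. None of these points is bad. So at least half of the reserve's value is unpinched, and (5) applies.

*Light groups with a reserve $X$.* Neither $\Gamma$ nor a net point pinches an agent of $X$. Each agent is pinched by a private target with probability at most $2\delta/\eta=4\rho/A\le1/12$. The pinched value is a sum of independent terms, one for each private target and each at most $2K$. By (1), it is at least $v(X)/2$ with probability at most
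$$2^{-v(X)/(4K)}=2^{-\Omega(A\ln g)}\le g^{-2}.$$
So some choice of the private targets leaves at least half of the value of every such reserve unpinched, and (5) applies. ∎
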